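# When Is a Linear Regulator an IMMPC? A Kalman Inequality and a Sharp Output Margin for the Unconstrained Infinite-Horizon Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Internal Model MPC (IMMPC) rejects disturbances annihilated by a known polynomial $p(z)$ and is tuned with two dynamic filters of arbitrary order. However, it is not known which controllers these filters can produce. We answer this for square linear plants with constant and sinusoidal disturbances, under the usual solvability assumptions, with inactive constraints and an infinite horizon. For rational filters and positive definite weights, we give a necessary and sufficient finite-dimensional test. We also show that the gain from reference to output has a bound that depends on $p$ alone. If all zeros of $p$ lie on the unit circle, this bound is their Lebesgue function and is sharp. Additional stable zeros bring it arbitrarily close to one. For $p=1-z^{-1}$, observer-based MPC obeys no such bound, but realizes controllers that no choice of filters reproduces.

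*Keywords:* Model predictive control, output regulation, inverse optimality

## 1. Introduction

Offset-free model predictive control (MPC) combines constraint handling with the internal model principle (Francis and Wonham, 1976). Most schemes estimate the disturbance with an observer (Pannocchia and Rawlings, 2003). The IMMPC of Brändle and Allgöwer (2025, 2026) instead eliminates it with an annihilating polynomial $p(z)$. For constant disturbances and no filters, this is the velocity form, which contains a particular observer (Pannocchia et al., 2015). In place of an observer gain, the IMMPC offers two filters for tuning. However, their reach is unknown, and Brändle and Allgöwer (2025, Section 5) leave open which architecture is better.

The corresponding question for the linear quadratic regulator was settled by Kalman (1964) with a frequency inequality, which also yields stability margins. These margins depend on the problem data in discrete time (Shaked, 1986), and observers can destroy them (Doyle, 1978). Filters in the cost were introduced by Gupta (1980), and Anderson and Mingori (1985) studied their effect on robustness. In MPC, the inverse problem appears as controller matching (Di Cairano and Bemporad, 2010) and as cost identification (Jin et al., 2026). If the cost may contain cross terms, every stabilizing feedback can be matched (Kreindler and Jameson, 1972; Zanon and Bemporad, 2022). The IMMPC cost has no cross terms but has filters of unbounded order, so these results do not decide the question.

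In this work, we solve the inverse problem for the IMMPC with rational filters and positive definite weights. We treat square plants and the unconstrained infinite-horizon law throughout. The key observation is that the weighted squared tracking response lies below a trigonometric polynomial of degree less than that of $p$, whatever the filter orders are. We also derive a margin against output perturbations that is independent of plant and tuning, and use both results to compare the two architectures. Our main tool is the classical Wiener–Hopf method (Youla et al., 1976).

*Notation.* Transfer matrices are real rational unless stated otherwise. We write $W^\sim(z)=W(1/z)^\top$ and $W^{-\sim}=(W^\sim)^{-1}$. On the unit circle $\mathbb T$, $W^\sim$ is the conjugate transpose $W^*$. We call $W$

- *stable* if it has no poles in $|z|\ge1$ or at $\infty$, and *bistable* if $W^{-1}$ is also stable;
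- *strictly anticausal* if it has no poles in $|z|\le1$ and $W(0)=0$;
- a *density* if $W=W^\sim$, and $W$ is finite and positive definite on $\mathbb T$.

If $W$ has no poles on $\mathbb T$, then $[W]_+$ is the stable matrix for which $W-[W]_+$ is strictly anticausal. By spectral factorization (Youla, 1961), every density equals $D^\sim D$ with $D$ bistable. If the density is a Laurent polynomial, $D$ is polynomial in $z^{-1}$.

## 2. Setup

The plant is
$$x(t)=Ax(t-1)+Bu(t-1)+d_x(t),\qquad y(t)=Cx(t)+d_y(t),\tag{1}$$
with $x(t)\in\mathbb R^n$ and $u(t),y(t)\in\mathbb R^m$. The controller measures $x$ and $y$. The disturbance $d=(d_x,d_y)$ includes references. Signals vanish for $t<0$ and are identified with their $z$-transforms. The internal model is a real polynomial
$$p(z)=1+p_1z^{-1}+\dots+p_\nu z^{-\nu},\qquad p_\nu\ne0.$$
We assume the following throughout.

- **(A1)** $(A,B)$ is controllable and $(A,C)$ is detectable.
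- **(A2)** All zeros of $p$ satisfy $|z|\le1$. Those on $\mathbb T$ are simple and form a nonempty set $\Lambda$.
- **(A3)** $\begin{pmatrix}\lambda I-A&-B\\C&0\end{pmatrix}$ is invertible for all $\lambda\in\Lambda$.

The set $\Lambda$ describes the constants and sinusoids to be rejected. Zeros inside the circle are optional design parameters. We call $p$ *harmonic* if it has none.

Fix $K$ such that $A+BK$ is nilpotent, and set $v=u-Kx$. Then
$$x=Xd_x+N_xv,\qquad u=KXd_x+N_uv,\qquad y=CXd_x+d_y+N_yv,$$
where
$$X=(I-z^{-1}(A+BK))^{-1},\quad N_x=z^{-1}XB,\quad N_u=I+KN_x,\quad N_y=CN_x$$
are polynomial in $z^{-1}$ and satisfy $(zI-A)N_x=BN_u$.

The determinant in (A3) equals $\lambda^n\det N_y(\lambda)$. Hence $N_y$ is invertible on $\Lambda$, and $B$ has full column rank. Moreover,
$$\begin{pmatrix}pN_u\\N_y\end{pmatrix}\text{ has full column rank for }|z|\ge1\text{ and }z=\infty,\tag{2}$$
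so this matrix has a stable left inverse. Indeed, (2) is clear on $\Lambda$ and at $\infty$. Elsewhere, $N_u\xi=0$ and $N_y\xi=0$ imply $N_x\xi=0$ by detectability, so $\xi=N_u\xi-KN_x\xi=0$.

A causal linear time-invariant controller is determined by its closed-loop map $v=V_xd_x-Vd_y$. The maps from $d$ to $x$, $u$ and $y$ are
$$\begin{aligned}\Phi_x&=[X+N_xV_x,\ -N_xV],\\ \Phi_u&=[KX+N_uV_x,\ -N_uV],\\ \Phi_y&=[CX+N_yV_x,\ I-N_yV].\end{aligned}\tag{3}$$
We call the controller a *regulator* if $V_x$, $V$ and $\Phi_y/p$ are stable. For a regulator, define
$$T=N_yV,\qquad U=(I+z^{-1}V_xB)/p.$$
The *tracking response* $T$ maps the reference $-d_y$ to $Cx$. It equals $I$ on $\Lambda$, so $V$ is invertible as a rational matrix. The matrix $pN_uU$ is the sensitivity at the plant input. Since $N_yU$ is stable and $N_y$ is invertible on $\Lambda$, $U$ is stable.

## 3. MPC Characterization

We first describe the IMMPC in the frequency domain and then determine which regulators it realizes. The IMMPC uses the filtered signals
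$$\tilde e_x=Q_x(z)^{-1}p(z)x,\qquad \tilde e_u=Q_u(z)^{-1}p(z)u,$$
with bistable $Q_x$ and $Q_u$. Brändle and Allgöwer (2025) take these to be polynomial in $z^{-1}$. We also admit rational ones, see Remark 4.

At time $t$, the measurements determine $d(s)$ for $s\le t$. The prediction model of the IMMPC is (1), with $d$ continued by $(pd)(s)=0$ for $s>t$. The controller minimizes
$$\sum_{s\ge t}\|\tilde e_x(s)\|_Q^2+\|\tilde e_u(s)\|_R^2+\|y(s)\|_{Q_y}^2,\qquad Q\succeq0,\quad R,Q_y\succ0,$$
and applies the first input.

From here on, *IMMPC* means this unconstrained infinite-horizon law. It is the long-horizon limit of the unconstrained scheme in Section 3 of that paper. The two coincide for every horizon if the optimal cost-to-go is used as terminal cost.

Set $\Theta_x=Q_x^{-\sim}QQ_x^{-1}$, $\Theta_u=Q_u^{-\sim}RQ_u^{-1}$, and
$$\Sigma=N_x^\sim\Theta_xN_x+N_u^\sim\Theta_uN_u,\qquad \Omega=p^\sim p\,\Sigma+N_y^\sim Q_yN_y.\tag{4}$$
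By (2), $\Omega$ is a density. We write $\Omega=D^\sim D$ with $D$ bistable.

**Lemma 1.** *Under (A1)–(A3), the IMMPC is well defined and is a regulator. For $d_0\in\mathbb R^{n+m}$, a regulator has the same response to $d=d_0/p$ as the IMMPC if and only if $\Gamma d_0$ is strictly anticausal, where*
$$\Gamma=p^\sim(N_x^\sim\Theta_x\Phi_x+N_u^\sim\Theta_u\Phi_u)+N_y^\sim Q_y\Phi_y/p .$$

**Proof.** *Well-posedness:* Fix $t$ and the past. For large $s$, the predicted signal $CXd_x+d_y$ consists of modes $\lambda^s$, $\lambda\in\Lambda$, and exponentially decaying terms. As $N_y$ is invertible on $\Lambda$, a real combination $v^0(s)$, $s\ge t$, of these modes cancels them in $y$. Then $px$, $pu$ and $y$ decay exponentially, and the cost is finite.

If $v^0+h$ also has finite cost, then $pN_uh$ and $N_yh$ are in $\ell_2$, so $h\in\ell_2$ by (2). On $\ell_2$, the cost is quadratic in $h$ with coercive quadratic part $\langle h,\Omega h\rangle$. Hence there is a unique minimizer. It depends linearly on the past, in the same way for every $t$. The closed loop is therefore causal, linear and time-invariant.

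*Optimality:* For $d=d_0/p$, all predictions from time $0$ on are exact. By the principle of optimality, the closed loop follows the minimizer computed at time $0$. The gradient of the cost with respect to $h$ is $2[\gamma]_+$, where
$$\gamma=p^\sim(N_x^\sim\Theta_x\,px+N_u^\sim\Theta_u\,pu)+N_y^\sim Q_yy .$$
Let $\gamma^0$ be its value at $v^0$. The minimizer is $h=-D^{-1}[D^{-\sim}\gamma^0]_+$, which is rational and stable. Thus $pv$ and $y$ are stable, and the IMMPC is a regulator.

The response of any regulator to $d_0/p$ has finite cost and gives $\gamma=\Gamma d_0$. It is the minimizer exactly if $[\Gamma d_0]_+=0$. ∎

Lemma 1 still involves filters of unknown order. The next theorem reduces the search to finitely many unknowns. Let $\mathcal H$ be the space of real $m\times m$ Laurent polynomials $H=H^\sim=\sum_{|j|<\nu}H_jz^j$.

**Theorem 2.** *Suppose (A1)–(A3) hold. A regulator is an IMMPC for some bistable $Q_x,Q_u$ and some $Q,R,Q_y\succ0$ if and only if there are $Q_y\succ0$, $H\in\mathcal H$ and a density $\Theta_u$ such that, with $\Omega=V^{-\sim}HV^{-1}$,*

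*(i) $(N_y^\sim Q_y-\Omega V)/p$ is strictly anticausal,*

*(ii) $z(\Omega U-p^\sim N_u^\sim\Theta_u)$ is strictly anticausal,*

*(iii) $\Sigma_x:=(\Omega-N_y^\sim Q_yN_y)/(p^\sim p)-N_u^\sim\Theta_uN_u$ is a density.*

*All densities $\Theta_u$ that satisfy (ii) for some $H\in\mathcal H$ lie in a finite-dimensional space determined by the plant, $p$ and the regulator.*

**Proof.** Partition $\Gamma=[\Gamma_x,\Gamma_y]$ according to $d$. For any tuning, (3) and (4) give
$$\Gamma_y=(N_y^\sim Q_y-\Omega V)/p,\qquad \Gamma_xB=z(\Omega U-p^\sim N_u^\sim\Theta_u).\tag{5}$$
For the second identity, note that the first blocks of $\Phi_x,\Phi_u,\Phi_y$, multiplied by $z^{-1}B$, are $pN_xU$, $pN_uU-I$ and $pN_yU$.

*Necessity:* Take $\Omega$ from (4). Lemma 1 and (5) give (i) and (ii). Condition (iii) holds because $\Sigma_x=N_x^\sim\Theta_xN_x$ and $N_x$ has full column rank on $\mathbb T$. Define
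$$H:=V^\sim\Omega V=T^\sim Q_yT+p^\sim p\,V^\sim\Sigma V.\tag{6}$$
By (5), $H=T^\sim Q_y-pV^\sim\Gamma_y$. The Laurent series of the right-hand side on $\mathbb T$ contains only powers $z^j$ with $j\ge1-\nu$. Since $H=H^\sim$, it follows that $H\in\mathcal H$.

*Sufficiency:* Choose $B_\perp$ with $[B,B_\perp]$ invertible. Then $Y=[N_x,XB_\perp]$ is invertible on $\mathbb T$. We set
$$\Theta_x=Y^{-\sim}\begin{pmatrix}\Sigma_x&J\\J^\sim&cI\end{pmatrix}Y^{-1},\tag{7}$$
with $J$ and $c$ still to be chosen. For $n=m$, these blocks are absent. By construction, $N_x^\sim\Theta_xN_x=\Sigma_x$, so (4) returns the given $\Omega$. By (5), (i) and (ii), $\Gamma_y$ and $\Gamma_xB$ are strictly anticausal.

Since $N_x^\sim\Theta_xXB_\perp=J$, the remaining columns are $\Gamma_xB_\perp=p^\sim J+W$ with
$$W=\Big(p^\sim\Sigma_xV_x+p^\sim N_u^\sim\Theta_u(KX+N_uV_x)+N_y^\sim Q_y\frac{CX+N_yV_x}{p}\Big)B_\perp .$$
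This matrix has no poles on $\mathbb T$ and does not depend on $J$ or $c$. Take a real matrix polynomial $Z$ in $z$ with $Z(0)=0$ and $Z=W$ on $\Lambda$, and set $J=(Z-W)/p^\sim$. Then $J$ has no poles on $\mathbb T$, and $\Gamma_xB_\perp=Z$ is strictly anticausal.

For large $c$, (7) is a density. Let $Q=I$ and $R=I$, and let $Q_x^{-1}$ and $Q_u^{-1}$ be spectral factors of $\Theta_x$ and $\Theta_u$. By Lemma 1, this IMMPC is the given regulator.

*Finite dimension:* By (ii), $W_1=U^\sim\Omega-p\Theta_uN_u$ is stable, and
$$\Theta_u=(U^\sim V^{-\sim}HV^{-1}-W_1)N_u^{-1}/p .$$
Hence the poles of $\Theta_u$ in $1<|z|\le\infty$ lie in a fixed finite set, with orders bounded independently of $H$ and $W_1$. The same holds in $|z|<1$ because $\Theta_u=\Theta_u^\sim$, and there are no poles on $\mathbb T$. Rational matrices with such prescribed poles form a finite-dimensional space. ∎

The conditions of Theorem 2 are linear equations and frequency inequalities in finitely many unknowns. By the Kalman–Yakubovich–Popov lemma, they form a semidefinite feasibility problem. They involve only $V$ and $U$, so the responses to the $n-m$ unmatched disturbance directions are unrestricted. For the tracking response alone, the test becomes a single inequality.

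**Corollary 3.** *Suppose (A1)–(A3) hold, $p$ is harmonic, and a regulator with bistable $V$ is given. Some IMMPC with $Q\succ0$ has the same tracking response $T$ if and only if there are $Q_y\succ0$ and $H\in\mathcal H$ such that*
$$\frac{H-T^\sim Q_yT}{p^\sim p}\quad\text{is a density.}\tag{8}$$
*One can then take $Q_u=I$ and, if $n\ge2m$, a polynomial $Q_x$. For $p=1-z^{-1}$, one has $H=Q_y$, and every IMMPC has a bistable $V$.*

**Proof.** *Criterion:* Necessity follows from (6). Conversely, (8) implies $H=Q_y$ on $\Lambda$. With $\Omega=V^{-\sim}HV^{-1}$, the numerator in (i) is $N_y^\sim Q_y-V^{-\sim}H$. It vanishes on $\Lambda$, has no poles in $0<|z|\le1$, and has a pole of order less than $\nu$ at $0$. Hence (i) holds.

By (8), condition (iii) holds for $\Theta_u=\varepsilon I$ with small $\varepsilon>0$. Take any density $\Theta_x$ with $N_x^\sim\Theta_xN_x=\Sigma_x$, such as (7) with $J=0$ and $c=1$. Lemma 1, applied to the columns $\Gamma_y$, shows that this IMMPC has tracking response $T$.

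*Polynomial filter:* Choose a scalar bistable polynomial $a$ such that $a^\sim a\Sigma_x$ is a Laurent polynomial. For small $\varepsilon'>0$, factor $a^\sim a\Sigma_x-\varepsilon'I=b^\sim b$ with $b$ polynomial. Set
$$Q_x=X[B,B_\perp]\begin{pmatrix}aI_m&0&0\\-b&I_m&0\\0&0&I_{n-2m}\end{pmatrix},\qquad Q=\mathrm{diag}(\varepsilon'I_m,I_{n-m}).$$
Then $Q_x$ is bistable, and $Q_x^{-1}N_x$ has the blocks $z^{-1}I/a$, $z^{-1}b/a$ and $0$. This gives $N_x^\sim\Theta_xN_x=\Sigma_x$.

*Constant disturbances:* The derivation of (i) and of $H\in\mathcal H$ needs only $Q\succeq0$. For $\nu=1$, $H$ is constant, so $H=H(1)=Q_y$. By (5), $Q_yV^{-1}=Q_yN_y-(1-z)\Gamma_y^\sim$, which is stable. ∎

For $m=1$, we may set $Q_y=1$, and (8) is a graphical test. At most one trigonometric polynomial of degree less than $\nu$ is tangent to $|T|^2$ at all $\nu$ disturbance frequencies. The curve $|T|^2$ must stay below it, with contact of exactly second order at these frequencies and none elsewhere.

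**Remark 4.** All necessary conditions and bounds in this paper cover polynomial filters as a special case. Conversely, long truncations of the impulse responses of rational $Q_x,Q_u$ are bistable polynomials. Their weights $\Theta_x,\Theta_u$ converge uniformly on $\mathbb T$. Hence the minimizers in Lemma 1, and thus the closed-loop impulse responses, converge in $\ell_2$.

## 4. Theoretical Guarantees

Since the filters cannot produce every regulator, some properties survive every tuning. To state them, expand
$$\frac1{p}=\sum_{\lambda\in\Lambda}\frac{c_\lambda}{1-\lambda z^{-1}}+g,\qquad g=\sum_{t\ge0}g_tz^{-t}\ \text{ stable},$$
and define, for $z\in\mathbb T$,
$$\ell_\lambda(z)=\frac{c_\lambda p(z)}{1-\lambda z^{-1}},\qquad L_p(z)=\sum_{\lambda\in\Lambda}|\ell_\lambda(z)|+|p(z)|\sum_{t\ge1}t|g_t| .$$
For harmonic $p$, we have $g=0$, and the $\ell_\lambda$ are the Lagrange polynomials in $z^{-1}$ for the nodes $\Lambda$. Then $L_p$ is the Lebesgue function of polynomial interpolation at these nodes. We use the weighted spectral norm $\|W\|_y=\|Q_y^{1/2}WQ_y^{-1/2}\|$.

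**Theorem 5.** *Suppose (A1)–(A3) hold. Then the following statements hold.*

*(a) For all bistable filters and all $Q\succeq0$, $R,Q_y\succ0$, the IMMPC satisfies $\|T(z)\|_y\le L_p(z)$ on $\mathbb T$.*

*(b) It remains a regulator if the true output is $y=(I+\Delta)Cx+d_y$, where $\Delta$ is stable and $\|\Delta(z)\|_yL_p(z)<1$ on $\mathbb T$.*

*(c) Let $p$ be harmonic and $z_0\in\mathbb T$. The supremum of $\|T(z_0)\|_y$ over all weights and all stable plants with $m=2$ equals $L_p(z_0)$, already for $Q_x=I$ and $Q_u=I$. Hence $1/\max_{\mathbb T}L_p$ is the largest radius for $\Delta$ that is guaranteed for all plants and tunings.*

**Proof.** *Bound:* Set $\phi=Q_y^{1/2}N_yD^{-1}$ and $\rho=DVQ_y^{-1/2}$. Both are stable, and $Q_y^{1/2}TQ_y^{-1/2}=\phi\rho$. We have $\phi(\infty)=0$, and (4) gives $\|\phi\|\le1$ on $\mathbb T$. By Lemma 1 and (5),
$$(\phi^\sim-\rho)/p=D^{-\sim}\Gamma_yQ_y^{-1/2}\quad\text{is strictly anticausal.}\tag{9}$$
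In particular, $\rho$ is a polynomial in $z^{-1}$ of degree less than $\nu$, and $\rho(\lambda)=\phi(\lambda)^*$ on $\Lambda$. Next, write
$$\frac{\phi^\sim}{p}=\sum_\lambda\frac{c_\lambda\phi(\lambda)^*}{1-\lambda z^{-1}}+\sum_\lambda c_\lambda z\,\frac{\phi^\sim(z)-\phi^\sim(\lambda)}{z-\lambda}+\phi^\sim g .$$
The middle sum is strictly anticausal. By (9), so is
$$\frac\rho p-\sum_\lambda\frac{c_\lambda\phi(\lambda)^*}{1-\lambda z^{-1}}-[\phi^\sim g]_+ .$$
This matrix also has no poles in $1<|z|\le\infty$, so it is zero. Thus
$$\rho=\sum_\lambda\ell_\lambda\,\phi(\lambda)^*+p\,[\phi^\sim g]_+ .\tag{10}$$
The coefficients of $\phi=\sum_{j\ge1}\phi_jz^{-j}$ have norm at most one. Hence $[\phi^\sim z^{-t}]_+=\sum_{j=1}^t\phi_j^\top z^{j-t}$ has norm at most $t$ on $\mathbb T$. Now (10) gives $\|T\|_y\le\|\rho\|\le L_p$.

*Robustness:* The perturbed loop is the nominal loop driven by $d_x$ and $d_y'=d_y+\Delta Cx$. By (3),
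$$(I+\Delta T)d_y'=d_y+\Delta(CX+N_yV_x)d_x .$$
By (a) and the small gain theorem, $(I+\Delta T)^{-1}$ is stable. So the perturbed maps are the maps (3) multiplied from the right by a stable matrix. This preserves the regulator property.

*Sharpness:* Given finitely many distinct points on $\mathbb T$, any unimodular values at these points are attained by a finite Blaschke product (Cantor and Phelps, 1965). Multiplying a suitable one by $z^{-1}$, we obtain a Blaschke product $f$ in $z^{-1}$ with
$$f(\infty)=0,\qquad \ell_\lambda(z_0)\overline{f(\lambda)}=|\ell_\lambda(z_0)|\quad(\lambda\in\Lambda).$$
Write $f=f_1+if_2$ with real rational $f_1,f_2$. Let $(A,B,C)$ be a minimal realization of
$$P=\begin{pmatrix}f_1&-f_2\\f_2&f_1\end{pmatrix}.$$
The orthogonal vectors $(1,\mp i)^\top$ are eigenvectors of $P$, and the eigenvalues $f_1\pm if_2$ are Blaschke products. So $P$ is stable and unitary on $\mathbb T$, and (A1) and (A3) hold. Moreover, $N_y=PN_u$, and $N_u^{-1}=I-K(zI-A)^{-1}B$ is stable.

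Choose $Q_x=I$, $Q_u=I$, $Q=0$, $R=\varepsilon I$ and $Q_y=I$. Let $\kappa$ be the spectral factor of $1+\varepsilon p^\sim p$ with $\kappa(\infty)>0$. Then we can take $D=\kappa N_u$, so $\phi=P/\kappa$.

The polynomial $\kappa$ has degree at most $\nu$, its squared coefficients sum to $1+O(\varepsilon)$, and $\kappa(\infty)\ge1$ by Jensen's formula. Hence $\kappa\to1$ uniformly on $\mathbb T$ as $\varepsilon\to0$. By (10), the limit of $T(z_0)$ has the eigenvalue
$$f(z_0)\sum_\lambda\ell_\lambda(z_0)\overline{f(\lambda)},$$
whose modulus is $L_p(z_0)$.

The last claim follows from the converse of the small gain theorem: every open $H_\infty$ ball of radius larger than $1/\|T\|_\infty$ contains a destabilizing $\Delta$ (Zhou et al., 1996). ∎

For harmonic $p$, the guaranteed margin is small if the frequencies are close together. This can be repaired by a choice of $p$ that does not depend on the plant.

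**Theorem 6.** *Fix a nonempty finite set $\Lambda\subset\mathbb T$ that is closed under conjugation.*

*(a) For every $\varepsilon>0$, there are $\varrho\in(0,1)$ and $k\in\mathbb N$ such that*
$$p(z)=\prod_{\lambda\in\Lambda}\Big((1-\lambda z^{-1})\sum_{t=0}^{k-1}(\varrho\lambda z^{-1})^t\Big)\tag{11}$$
*satisfies (A2) and $\max_{\mathbb T}L_p\le1+\varepsilon$.*

*(b) Suppose two points of $\Lambda$ have angular distance $\delta>0$, and $p$ is any polynomial of degree $\nu$ satisfying (A2). Then the supremum of $\max_{\mathbb T}\|T\|_y$, over all tunings and all plants satisfying (A1) and (A3), is at least $2/((\nu-1)\delta)$.*

**Proof.** *Construction:* The polynomial (11) is real, and its additional zeros have modulus $\varrho$. It equals
$$p_\varrho\prod_\lambda\big(1-(\varrho\lambda/z)^k\big),\qquad p_\varrho=\prod_\lambda\frac{1-\lambda z^{-1}}{1-\varrho\lambda z^{-1}} .$$
In the expansion of $1/p_\varrho$, the stable part is constant, and the coefficients are
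$$c_\lambda^\varrho=(1-\varrho)\prod_{\mu\in\Lambda\setminus\{\lambda\}}\frac{1-\varrho\mu/\lambda}{1-\mu/\lambda}.$$
As $k\to\infty$, $p/p_\varrho\to1$ uniformly on $|z|\ge\sqrt\varrho$. Hence $c_\lambda\to c_\lambda^\varrho$, and $g$ tends to a constant uniformly on $|z|=\sqrt\varrho$. The poles of $g$ have modulus $\varrho$, so Cauchy's estimates give $\sum_tt|g_t|\to0$.

Each factor of $p_\varrho$ has modulus at most $2/(1+\varrho)$ on $\mathbb T$. Therefore
$$\limsup_{k\to\infty}\max_{\mathbb T}L_p\le\Big(\frac2{1+\varrho}\Big)^{|\Lambda|-1}\max_{z\in\mathbb T}\sum_\lambda\frac{|c_\lambda^\varrho|}{|1-\varrho\lambda z^{-1}|}.$$
As $\varrho\to1$, we have $c_\lambda^\varrho/(1-\varrho)\to1$. The term for the node nearest to $z$ is at most $1+o(1)$, and all other terms tend to zero uniformly in $z$. This proves (a).

*Lower bound:* Use the plant and weights from the proof of Theorem 5(c), with $f=1$ and $f=-1$ at the two points. Then $\|T\|=\|\rho\|/|\kappa|$ on $\mathbb T$. As $R\to0$, the norm of the difference between the values of $\rho$ at these points tends to $2$. By Bernstein's inequality, it is at most $(\nu-1)\delta\max_{\mathbb T}\|\rho\|$. ∎

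No bound below one is possible, since $T=I$ on $\Lambda$. The additional factor in (11) imitates a slow observer, much like the observer polynomial of generalized predictive control (Clarke et al., 1987). Its price is a longer initialization phase, and part (b) shows that some such lengthening is unavoidable.

## 5. Comparison

We first relate Theorem 5 to classical margins. For constant disturbances and no filters, the bound $\|T\|_y\le1$ is close to Kalman's return difference identity, and we claim no novelty for that case. The contribution is the sharp bound for arbitrary frequency sets and its validity for all filters. It concerns the loop through $y$ and says nothing about perturbations at the plant input.

Next, we turn to disturbance observers. By its description in Section 3, the IMMPC is an observer-based MPC with a deadbeat observer and a filtered cost. Brändle and Allgöwer (2025) propose using the filters to attenuate noise on the state measurement. For unstable plants, this has a limit.

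**Proposition 7.** *Suppose (A1)–(A3) hold with $m=1$ and $p=1-z^{-1}$. Let $A\xi=\mu\xi$ with $|\mu|>1$ and $\|\xi\|=1$. Suppose the controller receives $y$ and $x+\eta$, where $\eta$ is white with covariance $\sigma^2I$, $\sigma>0$. For every IMMPC, the stationary variance of $y$ caused by $\eta$ is at least*
$$\sigma^2\,(|\mu|^2-1)\,(1-|\mu|^{-1})^2\,|C\xi|^2>0 .$$

**Proof.** The measured signals satisfy (1) with $d_x=(I-z^{-1}A)\eta$ and $d_y=-C\eta$. By (3), the map from $\eta$ to $y$ is
$$W=(CX+N_yV_x)(I-z^{-1}A)-(1-T)C .$$
It is stable, with $W(\infty)=0$ and $W(\mu)\xi=-(1-T(\mu))C\xi$. Here $L_p=1$, so Theorem 5 and the Schwarz lemma give $|T(\mu)|\le|\mu|^{-1}$.

Write $W=\sum_{t\ge1}W_tz^{-t}$. The variance is $\sigma^2\sum_t\|W_t\|^2$, and the Cauchy–Schwarz inequality gives
$$\sum_t\|W_t\|^2\ge(|\mu|^2-1)|W(\mu)\xi|^2 .$$
Finally, $C\xi\ne0$ by detectability. ∎

The same plant admits an offset-free observer-based controller that uses only $y$ (Pannocchia and Rawlings, 2003) and is unaffected by $\eta$. Its advantage over every IMMPC with this $p$ thus grows without bound as $\sigma\to\infty$. On the other hand, Section 6.1 shows that observers have no tuning-independent margin. For $p=1-z^{-1}$, the observer therefore reaches more controllers, while the IMMPC provides a guarantee that the observer lacks.

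## 6. Example

### 6.1 A scalar observer

Let $A=0$, $B=C=1$ and $p=1-z^{-1}$. We estimate the disturbances by
$$\begin{aligned}\hat d_x(t)&=\alpha\hat d_x(t-1)+(1-\alpha)(x(t)-u(t-1)),\\ \hat d_y(t)&=\beta\hat d_y(t-1)+(1-\beta)(y(t)-x(t)),\end{aligned}$$
with $\alpha,\beta\in(-1,1)$. An unconstrained MPC that tracks the estimated steady state applies $u=-\hat d_x-\hat d_y$. With $K=0$, this gives
$$V=\frac{1-\beta}{1-\beta z^{-1}},\qquad U=\frac1{1-\alpha z^{-1}},\qquad |T(-1)|=\frac{1-\beta}{1+\beta}.$$
The last value is unbounded as $\beta\to-1$.

We apply Theorem 2, where we may scale to $H=Q_y=1$. Condition (i) holds, and (iii) reads $\Theta_u<\beta/(1-\beta)^2$ on $\mathbb T$. For $\Theta_u=\sum_j\theta_{|j|}z^j$, condition (ii) becomes
$$\theta_j-\theta_{j+1}=\alpha^{j-1}\frac{(\alpha-\beta)(1-\alpha\beta)}{(1-\beta)^2},\qquad j\ge1 .$$
Since $\theta_j\to0$, this means that, on $\mathbb T$,
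$$\Theta_u=\theta_0+\frac{2(\alpha-\beta)(1-\alpha\beta)}{(1-\alpha)(1-\beta)^2}\,\mathrm{Re}\frac1{z-\alpha}.$$
The real part ranges over an interval of length $2/(1-\alpha^2)$, and $\theta_0$ is free. Since $\Theta_u$ must also be positive, the controller is an IMMPC with $Q\succ0$ and rational filters if and only if
$$4|\alpha-\beta|(1-\alpha\beta)<\beta(1-\alpha)^2(1+\alpha).$$
For slow observers, $\alpha,\beta\to1$, this tends to
$$\frac12<\Big(\frac{1-\beta}{1-\alpha}\Big)^2<\frac32 .$$
So filters of any order reproduce two slow observers exactly only if their speeds are similar.

### 6.2 Four tank system

The discretized four tank model of Brändle and Allgöwer (2025) is stable and controllable, with invariant zeros near $1.089$ and $0.761$. Hence (A3) holds for every $\Lambda$. As $n=2m=4$, Corollary 3 applies with polynomial filters.

For constant references, $L_p=1$. Every tuning therefore tolerates multiplication of $Cx$ in the measured error by any gain in $(0,2)$.

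For a constant and one sinusoid of frequency $0<\omega\le\pi/2$, evaluating the three Lagrange polynomials gives
$$L_p(e^{i\vartheta})=\frac{2\sin^2(\vartheta/2)}{\sin^2(\omega/2)}-1\qquad\text{for }\omega\le|\vartheta|\le\pi,$$
and $L_p\le2$ elsewhere. The maximum grows like $8/\omega^2$. This is consistent with the report in that paper that longer periods are more sensitive to sudden reference changes.

For the period of ten samples used there, the maximum is $19.94$. The polynomial $1-z^{-10}$ rejects the same signals. Its Lebesgue function is largest midway between the nodes (Gronwall, 1921), where it equals
$$\frac1{10}\sum_{j=0}^{9}\frac1{\sin((2j+1)\pi/20)}\approx2.43 .$$
Enlarging the internal model thus raises the guaranteed radius for $\Delta$ from about $0.05$ to $0.41$. The choice (11) brings it arbitrarily close to one.

## 7. Summary

For square plants, we characterized the regulators that the unconstrained infinite-horizon IMMPC realizes with rational filters and positive definite weights. No filter lifts the tracking response above a bound determined by $p$, and this bound is sharp for harmonic $p$. For $p=1-z^{-1}$, the filters cannot replace a free observer gain. Active constraints, finite horizons with artificial references, and perturbations at the plant input are not covered and remain topics for future work.
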